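\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\title{Robust Distributed Routing under Spill-Back Cascades Requires Exponential Overprovisioning in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Overview}
A flow network is protected against disruptions by giving it more capacity than its demand requires. This paper asks how much more is needed when routing decisions are local and failures can cascade. We use the model of Como, Savla, Acemoglu, Dahleh and Frazzoli~\cite{source}. A constant inflow $\lambda_0$ crosses an acyclic network with one origin and one destination. Each node splits its inflow according to the densities on its outgoing links, and a link fails for good when its buffer is full. The \emph{margin of resilience} is the smallest total reduction of the flow functions that stops the transfer. It is at most $C-\lambda_0$, where $C$ is the min-cut capacity.

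With unbounded buffers, the perturbation needed to cause some loss of throughput under the best local routing is the minimum node residual capacity~\cite{part2}, while that needed to cause a total loss is $C$~\cite{part1}. For finite buffers, \cite{source} gives an upper bound on tree-like topologies and leaves general acyclic ones open. It also observes that spill-backs carry information upstream and can thereby improve resilience. Later work showed that $C-\lambda_0$ is attained if nodes may also throttle their incoming flows~\cite{cls,como}. For routing alone, in discrete-time models, \cite{scd} gives a recursive upper bound with conditions for its tightness, and \cite{yrd} shows that added capacity can be harmful. These results leave open how large $C/\lambda_0$ must be before routing alone secures a fixed fraction of $C$.

We determine this threshold, in the worst case over networks, up to a constant factor. Let $b$ be the number of binary routing decisions, a node with $r$ outgoing links counting $r-1$ times. Every distributed policy, started at an equilibrium, has margin at least $C-2^b\lambda_0$. Our main result is that the best policy can do essentially no better. For every $\eps>0$ and all large $b$ there is a network with $O(b)$ links and $C\ge a_\eps2^b\lambda_0$, where $a_\eps>0$ depends only on $\eps$, on which every locally responsive policy in the sense of~\cite{source} has margin at most $\eps C$. The threshold remains exponential, with a smaller base, for arbitrary distributed policies and perturbations that merely rescale flow functions. For locally responsive policies it remains superpolynomial when capacities and buffers vary only polynomially across links. If instead the flow functions are linear and the designer may choose the buffers, the threshold is linear in the number of links.

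The cause is a transient that steady-state reasoning misses. After a failure, the abandoned route keeps discharging its stored mass while the diverted flow arrives by another route. The two add up, and the resulting surge can trigger the next failure. Burst accumulation is familiar from network calculus~\cite{cruz} and adversarial queueing~\cite{andrews}, and unequal path delays have been used to concentrate traffic in denial-of-service attacks~\cite{rasti}. In those settings the injections vary in time. Here the inflow and the perturbation are both constant, and the cascade supplies the timing. The last step of our construction is related to local load sharing in fiber bundles~\cite{hp}.

\section{Model formulation}
The topology is an acyclic directed graph $(\mc V,\mc E)$ with origin $o$ and destination $d$, in which every node lies on an $o$--$d$ path. A link $e$ has tail $\sigma(e)$ and head $\tau(e)$. The outgoing and incoming links of a node $v$ form the sets $\mc E_v^+$ and $\mc E_v^-$. We write $m=|\mc E|$, $P$ for the number of $o$--$d$ paths, and
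\[
b:=m-|\mc V|+1=\sum_{v\ne d}\big(|\mc E_v^+|-1\big),\qquad\text{so that}\qquad P\le\prod_{v\neq d}|\mc E_v^+|\le 2^b .
\]

Link $e$ has a density $\rho_e\in[0,B_e]$, where $B_e$ is its density capacity, or \emph{buffer}. Its flow function $\mu_e$ is continuously differentiable and strictly increasing on $[0,B_e)$, with $\mu_e(0)=0$ and finite \emph{capacity} $c_e:=\lim_{\rho\uparrow B_e}\mu_e(\rho)$. The link is \emph{linear} if $\mu_e(\rho)=c_e\rho/B_e$, and the network is linear if all its links are. We assume $0<\lambda_0<C$.

A link is \emph{active} until its density reaches $B_e$, at which time it \emph{fails} permanently. A node $v\ne d$ is active as long as one of its outgoing links is, and $d$ is always active. Let $\chi_v(t)\in\{0,1\}$ indicate that $v$ is active.

A \emph{distributed routing policy} assigns to each $v\ne d$ and each nonempty $\mc J\subseteq\mc E_v^+$ a continuously differentiable map $G^{\mc J}$ from $\prod_{e\in\mc J}[0,B_e)$ to the probability vectors on $\mc J$. Following~\cite{source}, it is \emph{locally responsive} if each $G^v:=G^{\mc E_v^+}$ has two further properties.
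\begin{description}
\item[(a)] If the densities on $\mc J$ tend to a point $\rho_{\mc J}\in\prod_{e\in\mc J}[0,B_e)$ and those on $\mc E_v^+\setminus\mc J$ tend to their buffers, then $G^v$ tends to $G^{\mc J}(\rho_{\mc J})$ extended by zeros.
\item[(b)] $\partial G^v_j/\partial\rho_e\ge0$ for $j\ne e$.
\end{description}
If $\mc J$ is the current set of active outgoing links of $v$, each $e\in\mc J$ obeys
\begin{equation}\label{dyn}
\dot\rho_e=\lambda_v\,G^{\mc J}_e(\rho_{\mc J})-f_e,\qquad f_e:=\chi_{\tau(e)}\,\mu_e(\rho_e).
\end{equation}
Here $\lambda_o=\lambda_0$ and $\lambda_v=\sum_{e\in\mc E_v^-}f_e$ for $v\ne o$. A failed link has neither inflow nor outflow. This is the switched system of~\cite{source}, with the status of the head absorbed into $f_e$. Between failures its right-hand side is bounded and locally Lipschitz, so the solution exists and is unique.

The network is \emph{transferring} if $t^{-1}\int_0^t\lambda_d\to\lambda_0$. Since buffers are finite, this holds if the origin stays active, and fails if every $o$--$d$ path eventually contains an inactive node.

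An \emph{admissible perturbation} replaces each $\mu_e$, from time $0$ on, by a flow function $\tilde\mu_e\le\mu_e$. Its magnitude is $\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. If $\tilde c_e$ is the perturbed capacity, then $c_e-\tilde c_e\le\delta_e\le c_e$. The perturbation is \emph{proportional} if each $\tilde\mu_e$ is a constant multiple of $\mu_e$.

An \emph{equilibrium} $\rho^\circ$ is a stationary state of the unperturbed network with all links active. Its link flows are at most $\lambda_0$. The \emph{margin of resilience} $\gamma$ of a policy at $\rho^\circ$ is the infimum magnitude of the admissible perturbations under which the network, started at $\rho^\circ$, is not transferring. We write $\gamma^*$ for the supremum of $\gamma$ over all locally responsive policies and their equilibria. Thus the policy may be tailored to the whole unperturbed network. The supremum is over a nonempty set: any positive flow $f^\circ=\mu(\rho^\circ)$ of value $\lambda_0$ strictly below the capacities is an equilibrium flow for $G_e\propto f_e^\circ(B_e-\rho_e)/(B_e-\rho^\circ_e)$.

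\section{Results}
Rescaling the links of a minimum cut shows that $\gamma\le C-\lambda_0$. We ask how much smaller $\gamma^*$ can be. Throughout, $K$ is an absolute constant, and $K_\eps$ and $a_\eps$ are positive constants depending only on $\eps$. All proofs are in the Appendix.

\medskip
\textbf{(a)} We begin with an elementary guarantee, valid on every acyclic topology.

\begin{theorem}[Lower bound on the margin of resilience]\label{thm:lower}
For every distributed routing policy and every equilibrium,
\[
\gamma\ \ge\ C-P\lambda_0\ \ge\ C-2^b\lambda_0 .
\]
\end{theorem}

On the tree-like topologies of~\cite{source} one has $P\le m$, so the loss is at most $m\lambda_0$. In general the bound looks very wasteful, since it allows every path to carry the entire inflow at the same moment. Our main result shows that it has the right order.

\begin{theorem}[Exponential overprovisioning is necessary]\label{thm:main}
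For every $\eps\in(0,1)$ and every integer $n\ge K\log(2/\eps)$ there is a linear network with
\[
m\le 4n+K\eps^{-6},\qquad b\le n+K\eps^{-6},\qquad C\ge2^n\lambda_0,\qquad \gamma^*\le\eps C .
\]
\end{theorem}

\begin{corollary}
Fix $\eps\in(0,1)$. Let $\kappa_\eps(b)$ be the supremum of $C/\lambda_0$ over the networks with at most $b$ binary routing decisions and $\gamma^*\le\eps C$. For all large $b$,
\[
a_\eps2^b\le\kappa_\eps(b)\le\frac{2^b}{1-\eps}.
\]
\end{corollary}

The perturbed network in Theorem~\ref{thm:main} still has min-cut capacity at least $(1-\eps)2^n\lambda_0$, and yet its throughput is zero. One may also let $\eps$ shrink with the size. For all large $m$ this gives a network with at most $m$ links, $C\ge2^{m/5}\lambda_0$ and $\gamma^*=O(m^{-1/6})\,C$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,inner sep=1pt,minimum size=6mm},font=\footnotesize]
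\node[nd] (v) at (0,0) {$v$};
\node[nd] (p) at (1.2,1.4) {$p$};
\node[nd] (q) at (2.9,1.4) {$q$};
\node[nd] (w) at (4.1,0) {$v'$};
\draw[->] (v) -- node[left]{feeder} (p);
\draw[->] (p) -- node[above]{fuse} (q);
\draw[->] (q) -- node[right]{reservoir} (w);
\draw[->] (v) -- node[below]{bypass} (w);
\node[nd] (o) at (6,0.6) {$o$};
\node[nd] (y1) at (7.1,1.6) {$y_1$};
\node at (7.1,0.7) {$\vdots$};
\node[nd] (ys) at (7.1,-0.4) {$y_S$};
\node[draw] (a) at (8.9,0.6) {$n$ stages};
\node[nd] (z) at (10.6,0.6) {$z$};
\node[draw] (c) at (12.1,0.6) {collector};
\node[nd] (d) at (13.6,0.6) {$d$};
\draw[->] (o) -- (y1); \draw[->] (o) -- (ys);
\draw[->] (y1) -- (a); \draw[->] (ys) -- (a);
\draw[->,very thick] (y1) to[bend left=20] (z);
\draw[->,very thick] (ys) to[bend right=20] (z);
\draw[->] (a) -- (z); \draw[->] (z) -- (c); \draw[->] (c) -- (d);
\end{tikzpicture}
\caption{One amplifying stage (left) and the whole network (right).}\label{fig}
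\end{figure}

The intuition comes from the stage in Figure~\ref{fig}, with inflow $H$ at $v$. The perturbation makes the bypass look congested without lowering its capacity, so almost all flow takes the upper route. There the fuse and the reservoir are capped slightly below $H$, and both fill slowly. When the fuse fails, the spill-back diverts the inflow to the bypass while the reservoir is still discharging. For a while $v'$ receives almost $2H$. The next stage repeats this within that short period.

The stages form a side branch of low capacity, which is cheap to perturb. Their output enters a \emph{collector}, in which the load of a run of failed links is forced onto its two neighbors. A surge much smaller than $C$ then destroys an entire minimum cut.

\medskip
\textbf{(b)} The networks of Theorem~\ref{thm:main} have buffers and capacities of very different sizes. Their perturbations reshape flow functions and exploit property (a). Either feature can be removed, at the cost of a slower growth rate.

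\begin{theorem}[Polynomially bounded heterogeneity]\label{thm:poly}
For every $\eps\in(0,1)$ and all large $N$ there is a linear network with at most $K_\eps N^4$ links such that any two buffers and any two capacities have ratio at most $K_\eps N^6$, every link has capacity at least $2^N\lambda_0$, and $\gamma^*\le\eps C$.
\end{theorem}

\begin{theorem}[Arbitrary policies, proportional perturbations]\label{thm:any}
For every $\eps\in(0,1)$ and every integer $n\ge K\log(2/\eps)$ there is a linear network with $m\le12n+K\eps^{-6}$ and $C\ge(5/4)^n\lambda_0$ that has the following property. For every distributed routing policy, locally responsive or not, and every equilibrium, some proportional perturbation of magnitude at most $\eps C$ makes the network non-transferring.
\end{theorem}

\textbf{(c)} Routing cannot suppress the surges, but buffers can. Let $B_e^{\uparrow}$ be the total buffer of the links that lie on paths from $o$ to $\sigma(e)$.

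\begin{theorem}[Designed buffers]\label{thm:buffers}
(i) Let $\eta\in(0,1)$. If a linear network satisfies $B_e^\uparrow\le\eta B_e$ for all $e$, then $\gamma\ge(1-\eta)C-m\lambda_0$ for every distributed routing policy and every equilibrium.

(ii) For every $\eps\in(0,1)$ there are topologies with arbitrarily many links, and capacities with $C\ge a_\eps m\lambda_0$, such that for every choice of buffers the resulting linear network has $\gamma^*\le\eps C$.
\end{theorem}

The condition in (i) can be met for any topology and capacities by choosing the buffers in topological order, although they then grow exponentially with depth. So the exponential threshold cannot be seen from the topology and the capacities alone. When the buffers can be designed, the worst-case threshold is of order $m$.

\section{Conclusion}
On general acyclic networks with spill-backs, the overprovisioning that locally responsive routing needs in order to secure a fixed fraction of the min-cut capacity is of order $2^b$ in the worst case. Optimizing the policy improves this threshold only by a constant factor. For linear flow functions, buffer design reduces it to order $m$. We have not determined the best dependence on $\eps$, or the exact growth rate under polynomially bounded heterogeneity. We also do not know whether the growth stays superpolynomial when the restrictions of Theorems~\ref{thm:poly} and~\ref{thm:any} are imposed together.

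\appendices

\section{Basic facts and proof of Theorem~\ref{thm:lower}}
All trajectories below are perturbed trajectories started at an equilibrium, so $f_e(0)\le\lambda_0$. A link is \emph{safe} if it is active whenever its head is. A node joined to an active node by a path of safe links is therefore active.

\emph{(F1) Mass balance.} Over any time interval, the mass that enters a set of links from outside and the mass that leaves the set differ by at most its total buffer.

\emph{(F2) Maximum principle.} If the inflow of $e$ never exceeds $F$ and $f_e(0)\le F$, then $f_e\le F$ at all times, because $\rho_e$ decreases whenever $f_e>F$. If also $\tilde c_e>F$, then $\rho_e\le\tilde\mu_e^{-1}(F)<B_e$ while the head is active, so $e$ is safe.

\emph{(F3) Storage bound.} Suppose that $e$ receives at most $\int_Ix+\beta$ during every interval $I$, that $\rho_e(0)\le\bar\rho$, and that $\tilde\mu_e(\bar\rho)\ge g$. Then, until $e$ or its head fails,
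\[
\rho_e(t)\le\bar\rho+\beta+\sup_{t'\le t}\int_{t'}^t(x-g).
\]
This follows by integrating from the last time at which $\rho_e\le\bar\rho$.

\emph{(F4) Causality.} Let a set $\mc W$ of nodes contain all predecessors of its members. Until some node outside $\mc W$ that receives a link from $\mc W$ becomes inactive, the equations~\eqref{dyn} for the links with tail in $\mc W$ form a closed system. Up to and including that time, their densities do not depend on the rest of the network.

\emph{(F5) Masking.} Let the policy be locally responsive. Let $v$ have inflow at most $F\ge\lambda_0$ and exactly two outgoing links $e$ and $j$, both linear with capacity above $F$. Leave $j$ unperturbed. For every $\zeta>0$ and all large $r$, the perturbation $\tilde\mu_e(\rho)=c_e(\rho/B_e)^r$ keeps $f_e\le\zeta$ as long as $\tau(j)$ is active, and $e$ remains safe.

Indeed, while $\tau(j)$ is active, (F2) confines $\rho_j$ to a compact subset of $[0,B_j)$. By (a) and compactness there is $\bar\rho\in(\rho_e^\circ,B_e)$ such that $FG^v_e\le\zeta$ whenever $\rho_j$ is in that set and $\rho_e\ge\bar\rho$. Choose $r$ with $\tilde\mu_e(\bar\rho)\le\zeta$. Then $f_e(0)\le\zeta$, and $\rho_e$ decreases whenever $f_e>\zeta$. Safety follows from (F2), since $\tilde c_e=c_e$.

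\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P_v$ be the number of paths from $o$ to $v$. By (F2) and induction in topological order, $\lambda_v\le P_v\lambda_0$. Call $e$ good if $\tilde c_e>P_{\sigma(e)}\lambda_0$. Good links are safe. Let $\mc U$ be the set of nodes that have no path of good links to $d$. If $o\notin\mc U$, the origin stays active and the network is transferring.

Otherwise the set $\mc D$ of links leaving $\mc U$ is a cut that contains no good link. Every path from $o$ whose last link is $e\in\mc D$ extends to $d$ outside $\mc U$, and $e$ is then the last link of $\mc D$ on the extended path. Distinct paths thus have distinct extensions, so $\sum_{e\in\mc D}P_{\sigma(e)}\le P$. Hence $\sum_e\delta_e\ge\sum_{e\in\mc D}(c_e-P_{\sigma(e)}\lambda_0)\ge C-P\lambda_0$.
\end{proof}

In all the constructions below, $\lambda_0=1$, $S=\lceil3/\eps\rceil$, and all unperturbed links are linear.

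\section{The collector}
Let $k$ be a multiple of $S$. The nodes of the collector are the integer intervals $[i,j]$ with $1\le i\le j\le k$, and its entry is $z=[1,k]$. For $i<j$, two \emph{inner} links lead from $[i,j]$ to $[i,j-1]$ and $[i+1,j]$. The $i$th \emph{terminal} link leads from $[i,i]$ to $d$ and has capacity $c$. There are $k^2$ links in all, and we write $B$ for their total buffer. Divide $\{1,\dots,k\}$ into $S$ \emph{blocks} of $k/S$ consecutive indices.

Suppose that $z$, as long as it is active, receives a given inflow $x(t)\le X$, where $X\ge1$. In each of the following two cases the inner links are safe, whatever happens at the nodes $[i,i]$.
\begin{enumerate}
\item Their capacities exceed $2^kX$. This follows from (F2) by counting paths.
\item They have a common buffer $B_0$ and a common capacity $c_0>X$. To see this, group the inner links into layers according to the length of their tail. Let $Y$ be the total density on the active links of one layer that have active heads. The outflow of the layer is $c_0Y/B_0$, which is initially at most $1$. If its inflow is at most $X$, then $\dot Y\le X-c_0Y/B_0$ apart from downward jumps. So the outflow is at most $X$, and $Y\le XB_0/c_0<B_0$. Induction over the layers gives the claim.
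\end{enumerate}

\begin{lemma}\label{lem:collector}
Assume one of these two cases, and fix any distributed routing policy and equilibrium. If a bounded time interval $I$ satisfies
\begin{equation}\label{surge}
\int_Ix>3S\,\big(c|I|+kB\big),
\end{equation}
then there is a block such that multiplying the flow functions of its terminal links by $1/k$ makes $z$ inactive by the end of $I$.
\end{lemma}

\begin{proof}
Define a \emph{reference run} with the same input and initial state, in which the nodes $[i,i]$ are always active and absorb what they receive. By (F1), the nodes $[i,i]$ of some block $J$ receive during $I$ a mass of at least
\begin{equation}\label{refmass}
\frac1S\Big(\int_Ix-B\Big)>3c|I|+(3k-1)B .
\end{equation}
Perturb this block. Its terminal links then have total capacity at most $c$. Suppose that in the actual run $z$ stays active throughout $I$. Split $I$ into at most $k+1$ subintervals on which the set $\mc A$ of indices of active terminal links is constant, and fix one of them, $I'$.

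Every node containing an element of $\mc A$ is active during $I'$. Let $\mc W$ be the set of nodes containing at least two elements of $\mc A$. It is closed under predecessors within the collector, and every immediate successor of a node of $\mc W$ contains an element of $\mc A$. By (F4), the links with tail in $\mc W$ carry the same flows in both runs during $I'$.

Let $\mc N$ be the set of nodes outside $\mc W$ that intersect $J$. Their predecessors in the collector lie in $\mc W\cup\mc N$. So the mass $\Phi$ that enters $\mc N$ from outside during $I'$, either from $\mc W$ or as $x$ when $z\in\mc N$, is the same in both runs. In the reference run, the nodes $[i,i]$ with $i\in J$ belong to $\mc N$ and receive at most $\Phi+B$.

In the actual run, mass can leave $\mc N$ and its descendants only through active terminal links whose index lies in a node of $\mc N$. Such a node is an interval that meets $J$ and contains at most one element of $\mc A$. The index therefore lies in $J$, or is the element of $\mc A$ nearest to $J$ on its left or on its right. Hence $\Phi\le3c|I'|+B$.

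Summing over the subintervals bounds the reference mass of $J$ by $3c|I|+2(k+1)B$. Since $k\ge3$, this contradicts~\eqref{refmass}.
\end{proof}

\section{The common frame}\label{app:frame}
Theorems~\ref{thm:main}--\ref{thm:any} use the network of Figure~\ref{fig}. An \emph{amplifier} is a chain of $n$ stages, where stage $j$ leads from $v_j$ to $v_{j+1}$ and $v_n=z$. For each amplifier we shall specify a gain $A\ge2S$ and a budget $D\ge8A$. Its perturbation will have magnitude at most $D$, and its outflow will never exceed $8A$. Let $k$ be the least multiple of $S$ with $k\ge6S^3(1+D/A)$, and put
\begin{equation}\label{frame}
c=\frac{A}{6S^2},\qquad C=kc\ge S(A+D).
\end{equation}
For $i=1,\dots,S$ there are three links with unit buffers: a link $o\to y_i$ of capacity $C$, a \emph{main link} $y_i\to z$ of capacity $C/S$, and a \emph{tap} $y_i\to v_0$ of capacity $A/S$. At $z$ we attach a collector with terminal capacity $c$, inner capacity $C$, and equal buffers. The main links and the collector can carry a flow of value $C$, and the terminal links form a cut. So the min-cut capacity is indeed $C$.

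Fix a policy and an equilibrium. Some $y_i$ receives an equilibrium flow $\varphi\in[1/S,1]$. Rescale its main link and the other $S-1$ taps so that their capacities add up to at most a small $\zeta_0>0$. Suppose that $v_0$ and $z$ stay active. Each of $y_1,\dots,y_S$ has inflow at most $1$ and keeps a safe outgoing link, so it stays active. By (F4) the links leaving $o$ remain at equilibrium. By (F1) and (F2), the inflow $x_0$ of $v_0$ satisfies
\begin{equation}\label{entry}
x_0\le\varphi+\zeta_0,\qquad \int_Ix_0\ge(\varphi-\zeta_0)|I|-2\quad\text{for every interval }I .
\end{equation}

We shall analyze each stage assuming that its exit node stays active, and show that its entry node does too. The resulting trajectories fit together into the solution of the upstream network with $z$ held active. By (F4), this is the true solution until $z$ fails. The inflow $x$ of $z$ is at least the outflow $x_n$ of the amplifier and at most $8A+S<C$. Hence the inner links of the collector are safe.

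It will therefore suffice to verify~\eqref{surge} for $x_n$. Lemma~\ref{lem:collector} then makes $z$ inactive, and every $o$--$d$ path passes through $z$. The main link, the taps, the amplifier and the block contribute a total magnitude of at most
\[
C/S+A+D+C/S\le3C/S\le\eps C .
\]

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poly}}
A function $x:[0,\infty)\to[0,H]$ is a \emph{pulse} of height $H$, mass $Q$, deficit $s$ and precursor $\ell$ if, for some $t_0\ge0$,
\[
x\le\ell\ \text{ on }[0,t_0),\qquad\int_{t_0}^{t_0+Q/H}(H-x)\le s .
\]
Let $\alpha,\eta>0$ satisfy $\alpha+2\eta<1$, and let $Q>0$ and $M\ge1$. Put
\[
\nu=\frac\eta6,\quad U=\frac{\alpha Q}{1-2\eta+\alpha\eta},\quad R=\frac{(1-\alpha-2\eta)U}{\alpha},\quad
\theta=\frac{(1+\alpha)(1-\alpha-2\eta)}{1-2\eta+\alpha\eta}.
\]
Then $U\ge\alpha Q$, $(1+\eta)U+R=Q$ and $(1+\alpha)R=\theta Q$. The stage with these parameters has the four links of Figure~\ref{fig}. The feeder and the bypass have buffer $1$, the fuse has buffer $\eta U$, and the reservoir has buffer $3U$. All four have capacity at least $M/\nu$.

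\begin{lemma}\label{lem:pulse}
Let the policy be locally responsive and let $v'$ stay active. Suppose that the inflow of $v$ is a pulse of height $H\le M$, mass $Q$, precursor $\ell<\alpha H$ and deficit $s$, where $s+3\le\alpha\eta^2Q/6$. For every $\ell'>\alpha H$ there is a perturbation of the fuse, the reservoir and the bypass under which $v$ stays active and the outflow of the stage is a pulse of height $(1+\alpha)H$, mass $\theta Q$, deficit $s+3$ and precursor $\ell'$.
\end{lemma}

\begin{proof}
Note that $s+3\le\nu\eta U$. Fix $0<\zeta\le\min\{\alpha H-\ell,\ \ell'-\alpha H,\ H/Q\}$.

\emph{The perturbation.} Cap the fuse at level $h=(1-\eta)H$ and the reservoir at level $h=\alpha H$, using
\[
\tilde\mu=\mu\,\big(1+(\mu/h)^r\big)^{-1/r}
\]
with $r$ large. This flow function is admissible and at most $h$. It is at least $h-\zeta$ wherever $\mu\ge h$, and in particular whenever the density is at least $\nu$ times the buffer. The initial densities are at most $\nu$ times the buffers, because equilibrium flows are at most $M$.

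Mask the bypass by (F5), so that it carries at most $\zeta$ while the fuse is active. The bypass is safe, so $v$ stays active. By (F2) the bypass never carries more than $H$. The outflow of the stage is thus always at most $(1+\alpha)H$, and it is at most $\alpha H+\zeta\le\ell'$ until the fuse fails.

\emph{The failure time.} Measure time by $u=H(t-t_0)$, and consider $u\le(1+\nu)U\le Q$. Until the fuse or the reservoir fails, (F1) and (F3) give
\begin{align*}
\rho_{\rm fuse}&\le\nu\eta U+1+(\eta+\zeta/H)u^+\le\eta(u^++2\nu U),\\
\rho_{\rm res}&\le3\nu U+(1+\eta U)+u^+<3U .
\end{align*}
Here $u^+=\max\{u,0\}$, and we used that $\ell\le h-\zeta$ for both caps. So the reservoir does not fail first. Between $t_0$ and $t$ the node $v$ receives at least $u-s$. The feeder and the bypass retain at most $2$, and the bypass releases at most $1$. The fuse therefore receives at least $u-s-3$ and releases at most $(1-\eta)u$, which gives $\rho_{\rm fuse}\ge\eta(u-\nu U)$. Consequently the fuse fails at a time $t^*$ with
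\[
(1-2\nu)U\le u^*:=H(t^*-t_0)\le(1+\nu)U .
\]

\emph{The surge.} At time $t^*$ the reservoir holds at least
\[
u^*-s-3-\eta U-\alpha u^*\ \ge\ (1-\alpha-\eta-3\nu)U\ =\ 3\nu U+\alpha R .
\]
It drains at rate at most $\alpha H$, so its density stays at least $3\nu U$ on $I=[t^*,t^*+R/H]$. During $I$ it therefore releases at least $\alpha R-1$. Since $u^*+R\le Q$, the node $v$ receives at least $R-s$ during $I$. The feeder now has no outflow, so the bypass releases at least $R-s-2$. The total is at least $\theta Q-s-3$, and $|I|=\theta Q/((1+\alpha)H)$.
\end{proof}

Now chain $n$ such stages with parameters $\alpha_j,\eta_j,Q_j,M_j$ for $0\le j<n$, where
\[
Q_{j+1}=\theta_jQ_j,\qquad M_0=2,\qquad M_{j+1}=(1+\alpha_j)M_j,\qquad A=\prod_j(1+\alpha_j).
\]
Give the collector unit buffers, so that $B=k^2$. Suppose that, for all applicable $j$,
\begin{equation}\label{chain}
\alpha_j<\alpha_{j+1}(1+\alpha_j),\qquad 18(n+1)\le\alpha_j\eta_j^2Q_j,\qquad Q_n>6(n+1)+6Sk^3 .
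\end{equation}
By~\eqref{entry} with $\zeta_0$ small, $x_0$ is a pulse of height $H_0=\varphi+\zeta_0\in[1/S,2]$, mass $Q_0$, deficit $3$ and precursor $0$, with $t_0=0$. The first two conditions in~\eqref{chain} let us apply Lemma~\ref{lem:pulse} to each stage in turn. Thus $x_n$ is a pulse of height $AH_0\in[A/S,2A]$, mass $Q_n$ and deficit $3(n+1)$. On its interval $I$ we have $\int_Ix_n\ge Q_n-3(n+1)$ and, by~\eqref{frame}, $3Sc|I|\le Q_n/2$. The third condition now gives~\eqref{surge}, and hence $\gamma^*\le\eps C$. It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta_j=\frac1{12}(2/3)^{n-1-j}$ and $\alpha_j=1-3\eta_j\ge3/4$, which gives the first condition in~\eqref{chain}. Since $\sum_j\eta_j<1/4$,
\[
A=2^n\prod_j\big(1-\tfrac32\eta_j\big)\ge2^{n-1}\ge2S .
\]
Give the links of stage $j$ capacity $6M_j/\eta_j\le72\cdot2^n(3/4)^{n-1-j}$. Three links per stage are perturbed, so $D=1728A$ is a valid budget, and $k=O(S^3)$. Neither $k$ nor the ratios $Q_j/Q_0$ depend on $Q_0$. The other two conditions therefore hold for large $Q_0$. Finally, $m=4n+3S+k^2$, $b=n+2S-1+\binom k2$, and $C\ge SA\ge2^n$.
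\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $n=N^2$ and $\alpha_j=\eta_j=1/N$. Then
\[
\theta_j=1-\frac4{(N-1)^2},\qquad A=(1+1/N)^{N^2}\ge(9/4)^N .
\]
The gain per stage is of first order in $1/N$, while the loss of mass is of second order. In particular $Q_0/Q_n$ is bounded.

Give the links of stage $j$ capacity $6NM_j+A$. Since $\sum_{j<n}M_j\le2NA$, the budget $D=39N^2A$ is valid, and $k$ is of order $S^3N^2$. For large $N$, the choice $Q_n=7Sk^3$ satisfies~\eqref{chain}. There are $4N^2+3S+k^2\le K_\eps N^4$ links. All buffers lie between $1$ and $3Q_0\le K_\eps N^6$. All capacities lie between $c$ and $kc$, and $c=A/(6S^2)\ge2^N$ for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}
Masking is no longer available. Instead we offer the policy three routes and conceal which one has an open bypass.

Given $M\ge8$, $0<H\le M/8$ and $L>0$, put
\[
\xi=\frac H{300},\quad h=192\xi,\quad\Delta=\frac\xi L,\quad T_1=\frac\Delta{100},\quad T_2=\frac{\xi T_1}{3M},\quad\Delta'=\frac{T_2}{300},\quad\beta=\xi\Delta' .
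\]
The stage has twelve links, all of capacity $4M$. The \emph{switch} consists of the links $v\to u_i$ and $u_i\to p$ and the bypasses $u_i\to w$, for $i=1,2,3$. The fuse $p\to q$ has buffer $hT_1$, and the reservoir $q\to w$ has buffer $4MT_2$. The \emph{outlet} $w\to v'$ and the nine switch links have buffer $\beta/10$ each.

\begin{lemma}\label{lem:any}
Let the policy be any distributed routing policy and let $v'$ stay active. Suppose that the inflow $x$ of $v$ is $L$-Lipschitz, is at most $M$, and is at least $H$ at some time. Then there is a proportional perturbation of magnitude at most $12M$ under which $v$ stays active and the outflow of the stage is $(50M^2/\beta)$-Lipschitz, is at most $5M/4$, and is at least $5H/4$ at some time.
\end{lemma}

\begin{proof}
For an index $i$ chosen below, rescale the fuse to capacity $h$, and rescale the two bypasses other than $u_i\to w$ to capacity $\xi/2$ each. By (F2), each switch link carries at most $M$, the node $p$ receives at most $3M$, and the reservoir carries at most $\max\{1,h\}\le M/8$. Hence $w$ receives at most $M+\xi+M/8\le5M/4$. All unperturbed links are thus safe, and $w$, $q$, $u_i$ and $v$ stay active. The outlet has slope $40M/\beta$, and its inflow and outflow lie in $[0,5M/4]$. This gives the upper bound and the Lipschitz constant.

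\emph{The fuse fails.} There is an interval $I$ of length $\Delta$ on which $x\ge299\xi$. While the fuse is active, so are $u_1,u_2,u_3$. By (F4), the links leaving $v$ then follow the trajectory they would follow if these three nodes were always active, which does not depend on $i$. Choose $i$ so that, on this trajectory, $v\to u_i$ receives at most a third of $\int_Ix$.

If the fuse stayed active throughout $I$, the other two links leaving $v$ would receive at least $199\xi\Delta$. Their bypasses release at most $\xi\Delta$, and the switch retains at most $\beta\le\xi\Delta$. So the fuse would receive at least $197\xi\Delta$. But it can release only $192\xi\Delta$ and can store less than $2\xi\Delta$. Hence it fails at some time $t^*$.

\emph{The input is large at $t^*$.} Before $t^*$ the outflow of the fuse is $y=\rho_{\rm fuse}/T_1$, with $y(0)\le h/(4M)$ and $y(t^*-)=h$. Let $t_0$ be the last time before $t^*$ at which $y=h-\xi$, and let $t_1=\max\{t_0,t^*-T_1\}$. Mass balance for the switch and the fuse gives
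\[
\int_{t_1}^{t^*}x+\beta\ \ge\ (h-\xi)(t^*-t_1)+T_1\big(h-y(t_1)\big).
\]
Now $\beta\le\xi T_1$, and either $h-y(t_1)=\xi$ or $t^*-t_1=T_1$. In both cases $x\ge h-2\xi$ somewhere in $[t_1,t^*]$. Since $T_1+\Delta'\le\Delta$, it follows that $x\ge h-3\xi$ on $I'=[t^*,t^*+\Delta']$.

\emph{The reservoir is charged.} Before $t^*$ its outflow $g$ satisfies $T_2\dot g=y-g$, with $g(0)\ge y(0)$. Since $\dot y\le3M/T_1=\xi/T_2$, we get $y-g\le\xi$, and so $g(t^*)\ge h-\xi$. On $I'$ we then have $g\ge(h-\xi)e^{-1/300}\ge h-2\xi$.

During $I'$ the switch and the outlet together receive at least $(2h-5\xi)\Delta'$. As $p$ is inactive, mass leaves them only through the outlet. By (F1), its average outflow on $I'$ is at least $2h-6\xi=378\xi>5H/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $A=(5/4)^n\ge2S$. Chain $n$ of these stages with
\[
M_j=8(5/4)^j,\qquad H_j=\frac3{4S}(5/4)^j,\qquad L_0=A,\qquad L_{j+1}=50M_j^2/\beta_j .
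\]
The budget $D=384A\ge\sum_{j<n}12M_j$ is valid, so $k=O(S^3)$. Each tap has slope at most $A/S$, and its inflow and outflow are at most $1$. Hence $x_0$ is $A$-Lipschitz. By~\eqref{entry} with $\zeta_0<1/(4S)$, it is at most $M_0$ and exceeds $H_0$ at some time.

By Lemma~\ref{lem:any} and induction, $x_n$ is $L_n$-Lipschitz, is at most $8A$, and is at least $3A/(4S)$ at some time. So $x_n\ge2A/(3S)=4Sc$ on an interval $I$ of length $A/(12SL_n)$. This length does not depend on the policy. We may therefore choose the common buffer of the collector so small that $3kB<c|I|$, and then~\eqref{surge} holds. Every perturbation used is proportional, $m=12n+3S+k^2$, and $C\ge A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:buffers}}
\begin{proof}[Proof of (i)]
By (F1), link $e$ receives at most $\lambda_0|I|+B_e^\uparrow$ during any interval $I$. Suppose that $\delta_e<(1-\eta)c_e-\lambda_0$. Then $\tilde\mu_e(\bar\rho)>\lambda_0$ for some $\bar\rho<(1-\eta)B_e$, and $\rho_e^\circ<\bar\rho$. By (F3), $\rho_e\le\bar\rho+B_e^\uparrow<B_e$ while the head is active, so $e$ is safe. If such links contain an $o$--$d$ path, the network is transferring. Otherwise some cut consists of links with $\delta_e\ge(1-\eta)c_e-\lambda_0$, and the magnitude is at least $(1-\eta)C-m\lambda_0$.
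\end{proof}

\begin{proof}[Proof of (ii)]
Take $N$ collectors with entries $z_1,\dots,z_N$. Each has $k=24S^4$, $c=1/(12S^2)$, and inner capacities above $2^{k+1}S$. Put $C=Nkc=2S^2N$. For $i\le S$ and $j\le N$, add links $o\to y_i$ and $z\to z_j$ of capacity $C$, and main links $y_i\to z$ of capacity $C/S$. Add also links $y_i\to v_1$, $v_j\to z_j$ and, for $j<N$, $v_j\to v_{j+1}$, all of capacity $2S$. The min-cut capacity is $C$, and $m\le K_\eps N$. By counting paths, $z$ and each $v_j$ receive at most $S$, and each $z_j$ receives at most $2S$. So Lemma~\ref{lem:collector} applies to every collector, whatever the buffers.

Fix the buffers, a locally responsive policy and an equilibrium, and let $\zeta=1/(4S)$. Rescale to capacity $\zeta$ the main link of a node $y_i$ that receives at least $1/S$. Mask each link $v_j\to v_{j+1}$ by (F5), so that it carries at most $\zeta$ while $z_j$ is active. In each collector, rescale one block as in Lemma~\ref{lem:collector}. The total magnitude is at most $C/S+2SN+C/S\le\eps C$.

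Among the $S^N$ choices of blocks, take one for which the sorted list of the failure times of $z_1,\dots,z_N$, with values in $[0,\infty]$, is lexicographically least. Suppose that some $z_j$ never fails, and take the least such $j$. Then $v_1,\dots,v_j$ and $y_1,\dots,y_S$ stay active, so the links leaving $o$ remain at equilibrium. The nodes $z_1,\dots,z_{j-1}$ eventually fail. By (F1), the average inflow of $z_j$ over a long interval after that is at least $1/S-2\zeta-o(1)$, and $1/S-2\zeta=6Sc$. Thus~\eqref{surge} holds on a long enough interval.

By Lemma~\ref{lem:collector}, some other block of collector $j$ makes $z_j$ fail at a finite time $t$. By (F4), switching to that block changes nothing outside collector $j$ up to time $t$. The sorted list keeps its entries up to $t$ and gains the entry $t$, which contradicts minimality. Hence every $z_j$ fails, and the network is not transferring.
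\end{proof}

\begin{thebibliography}{11}
\bibitem{source} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks with cascading failures,'' arXiv:1205.0076, 2012.
\bibitem{part2} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks, Part II: Strong resilience, equilibrium selection and cascaded failures,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~2, pp.~333--348, 2013.
\bibitem{part1} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks, Part I: Locally responsive policies and weak resilience,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~2, pp.~317--332, 2013.
\bibitem{cls} G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~1, pp.~57--67, 2015.
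\bibitem{como} G.~Como, ``On resilient control of dynamical flow networks,'' arXiv:1701.03614, 2017.
\bibitem{scd} K.~Savla, G.~Como, and M.~A. Dahleh, ``Robust network routing under cascading failures,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~1, no.~1, pp.~53--66, 2014.
\bibitem{yrd} A.~Y. Yaz{\i}c{\i}o\u{g}lu, M.~Roozbehani, and M.~A. Dahleh, ``Resilience of locally routed network flows: More capacity is not always better,'' arXiv:1608.04155, 2016.
\bibitem{cruz} R.~L. Cruz, ``A calculus for network delay, Parts I and II,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, no.~1, pp.~114--141, 1991.
\bibitem{andrews} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol.~48, no.~1, pp.~39--69, 2001.
\bibitem{rasti} R.~Rasti, M.~Murthy, N.~Weaver, and V.~Paxson, ``Temporal lensing and its application in pulsing denial-of-service attacks,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2015.
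\bibitem{hp} D.~G. Harlow and S.~L. Phoenix, ``The chain-of-bundles probability model for the strength of fibrous materials I: Analysis and conjectures,'' \emph{J. Composite Materials}, vol.~12, pp.~195--214, 1978.
\end{thebibliography}

\end{document}
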